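# The Cost of Out-of-Order Reporting: Minimax Bounds for Recurrent Event and Multistate Models Subject to Reporting Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Insurers estimate event rates from data in which many recent events have not yet been reported. Buchardt, Furrer and Sandqvist obtain root-$n$ estimators for parametric multistate models by assuming that each subject's events are reported in the order in which they occur. We ask how far this extends when the parametric form and the ordering are given up. We compare in-order reporting with independent delays, for a known delay distribution that gives positive probability to arbitrarily short delays.

For recurrent events with hazards bounded by $\lambda$, we determine the minimax mean squared error for the event-free probability up to constants, for every such distribution and every sample size. If the delay density is smooth with value $\rho>0$ at zero, the error at the time of analysis has order $n^{-1}\log n$ under in-order reporting, and order
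$$n^{-1}(\log n)^{-1/4}\exp\{(2\lambda\rho^{-1}\log n)^{1/2}\}$$
under independent delays. If hazards may grow linearly in the number of past events, we find the exact date up to which independent delays permit root-$n$ estimation. After that date the loss is a power of $n$. For the same smooth densities, the loss for the hardest bounded contract in a finite multistate model is governed by the longest path of the transition graph. If the dependence between delays is unspecified, even a one-parameter semi-Markov model may be unidentified.

## 1. Introduction

Reserves for health and disability insurance are computed from estimated hazards. The most recent data say the most about current trends, but they are also the least complete, since events reach the insurer with a delay. One remedy is back-censoring, which discards the recent past. Another is to model the delays.

Buchardt, Furrer and Sandqvist (2023), henceforth BFS, take the second route for general multistate models. Their Theorem 1 gives consistent and asymptotically normal estimators without back-censoring. It rests on a parametric model and on their Assumption 1, *monotone reporting*: no event is reported before an earlier event of the same subject. They note that the problem would be considerably more complicated without this assumption.

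We show that the difficulty is statistical. Out-of-order reporting can lower the accuracy attainable by any method, even when the delay distribution, and hence the expected number of reports, is unchanged.

### 1.1. Relevant literature

Hu and Tsiatis (1996) treat reporting delays for a single event, and Casper and Cook (2012) treat the mean function of recurrent events. Kalbfleisch and Lawless (1989) and Verbelen et al. (2022) estimate hazards in Poisson models with independent delays. In these settings the target is determined by the rate of individual reports. This fails for history-dependent hazards.

With one event per subject, our problem is that of inverse probability weighting with probabilities near zero. Khan and Tamer (2010) showed that root-$n$ estimation may then fail, and Ma et al. (2021) proved that a truncation rule is minimax in a bandit model. Our rates under monotone reporting are versions of these facts and serve as a benchmark.

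Independent delays thin the event process. Karr (1985) constructed consistent estimators of the Laplace functional from thinned copies of a point process. The closest lower bounds that we know concern lossy population recovery, where the coordinates of an arbitrary random binary vector are retained with a common probability $p$. Dvir et al. (2012) gave an unbiased estimator of the probability of the zero vector, and we use its point process version. Polyanskiy, Suresh and Wu (2017) proved that root-$n$ estimation, uniformly in the dimension, is possible exactly when $p\ge1/2$. They also found the rate for $p<1/2$ up to logarithms; see also De, O'Donnell and Servedio (2017). Polyanskiy and Wu (2019) explain why two-point bounds are sharp for such linear functionals.

These results do not cover reporting delays. Here the retention probability varies over time and may vanish at the time of analysis, and the unknown law is restricted through its hazards. Both features change the answers.

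### 1.2. Model considerations

We take the delay distribution as known and omit covariates, left-truncation, drop-out and adjudication. The lower bounds persist in any model containing ours as a special case. The upper bounds use the known delay distribution, and their purpose is to show that the lower bounds are sharp.

Hazards may depend arbitrarily on the past, subject to a bound $\lambda+bN$, where $N$ is the number of earlier events. The case $b>0$ includes Poisson processes with gamma frailty, which underlie negative binomial claim counts, and linear Hawkes processes with bounded kernels.

### 1.3. Our contribution

For recurrent events with $b=0$, Theorem 1 gives the order of the minimax risk for the event-free probability. Theorem 2 evaluates it for delay distributions of Weibull type. The hazard bound enters the rate itself, so the lower bound must attain that bound without slack. We achieve this by writing a perturbation as the difference of two likelihood ratio martingales that only jump downwards.

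For recurrent events with $b>0$, Theorem 3 gives a necessary and sufficient condition for root-$n$ estimation under independent delays. Theorem 4 treats the hardest bounded contract in a finite multistate model, when the delay density is positive at zero. Proposition 1 shows that monotone reporting cannot simply be deleted from the theorem of BFS.

Section 2 describes the insurance setting and Section 3 the model. Section 4 introduces the estimators, and Section 5 contains the main results. All proofs are in the Supplementary material, Sections A–F.

## 2. Motivating Insurance Application

Monotone reporting is plausible when one claims handler follows one case. It is less plausible when the events of an insured come from several sources, such as hospitals, pharmacies and employers. A report then does not reveal whether an earlier event is still outstanding.

The chance of a very short delay turns out to be decisive. BFS use delay distributions of the form
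$$F(u)=[1-\exp\{-(\rho u)^{k_0}\}]^{\exp(x^\top\beta)},$$
which behave like $(\rho u)^k$ near zero, with $k=k_0\exp(x^\top\beta)$. Their point estimates for Danish disability data give $k$ of about 1.2 for women and 1.6 for men aged 45, with wide confidence intervals. Exponential delays have $k=1$. Theorem 2 shows that $k\ge1$ is exactly the range in which root-$n$ estimation at the time of analysis fails without further structure on the bounded hazards.

## 3. Model Specification

Let $\eta$ be the time of analysis. Each of $n$ independent and identically distributed subjects has finitely many events at times $T_1<T_2<\cdots$ in $(0,\eta]$, with counting process $N$. Event $m$ has delay $U_m$ and is observed, together with its delay, if $T_m+U_m\le\eta$. We consider two event models.

* In the *recurrent event model* there is one type of event. A report gives the date of the event but not its rank.
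* In the *multistate model* there are $J$ states, a fixed initial state, and a given graph of admissible transitions. A report gives the date, origin and destination of the jump.

For $\lambda>0$ and $b\ge0$, let $\mathcal P(\lambda,b)$ be the class of laws under which every hazard at time $s$ is at most $\lambda+bN(s-)$. The following assumption is in force throughout.

**Assumption 1.** Given the first $m$ events, $U_m$ has a known distribution function $F$, and $F(u)>0$ for all $u>0$.

We compare two reporting regimes.

**(M)** Reporting is monotone: $T_m+U_m\le T_{m+1}+U_{m+1}$ for all $m$.

**(I)** The delays are independent of each other and of the event history.

Regime (M) is that of BFS with a history-free delay distribution. It holds, for example, if all events of a subject share one delay. Write
$$p(s)=F(\eta-s),\qquad q(s)=1-p(s),\qquad o(s)=q(s)/p(s),$$
so that $o(s)$ is the odds that an event at time $s$ is unreported. For a function $h$ and a finite set $A$, put $h(A)=\prod_{s\in A}h(s)$, with $h(\emptyset)=1$.

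In the recurrent event model, the estimand is $S(t)=\mathbb P\{N(t)=0\}$ for a fixed $t\in(0,\eta]$. Its minimax risk is
$$R_n(t)=\inf_{\hat S}\ \sup\ \mathbb E\{\hat S-S(t)\}^2 .$$
The supremum runs over all joint laws of events and delays that belong to $\mathcal P(\lambda,b)$ and to the given regime. We indicate the regime by a superscript. Since $S(t)\ge e^{-\lambda t}$, the same rates hold for the cumulative hazard of the first event.

A *contract* is a measurable function $\varphi$ of the history with values in $[0,1]$, such as a normalized present value of benefits. Its reserve is $\mathbb E\varphi$.

Explicit rates require one more assumption, which is used only where stated. The distributions in Section 2 satisfy it.

**Assumption 2.** $F(0)=0$, and for some $k,\rho,\epsilon>0$, $F$ is continuously differentiable on an interval $(0,u_0)$ with $F'(u)=k\rho^ku^{k-1}\{1+O(u^\epsilon)\}$ as $u\downarrow0$.

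## 4. Estimation

Fix $t$, and let $X$ and $Y$ be the sets of true and reported event times in $(0,t]$. With $\Pi$ a Poisson process of rate $\lambda$ on $(0,t]$, define for $\delta>0$
$$H_{\mathrm M}(\delta)=\lambda\int_0^t\min\Big\{1,\frac{\delta}{p(s)}\Big\}\,ds,\qquad 
H_{\mathrm I}(\delta)=e^{\lambda t}\,\mathbb E\min\Big\{1,\frac{\delta}{p(\Pi)}\Big\}.$$
Each estimator below is the sample mean of a statistic $W$ computed from one subject.

### 4.1. Monotone reporting

Let $\varphi$ be a contract on $(0,t]$, and let $\varphi_m$ be its value on the history consisting of the first $m$ events only. Under (M), the reported events form an initial segment of the history. We may therefore use
$$W=\varphi_0+\sum_m\frac{\varphi_m-\varphi_{m-1}}{p(T_m)}\,1\{T_m\in Y,\ p(T_m)\ge\delta\}.\tag{1}$$

**Lemma 1.** *Assume (M), in either event model.*

*(i) If $t<\eta$ and $\delta=p(t)$, the estimator is unbiased for $\mathbb E\varphi$, with variance at most $2/\{np(t)\}$. No bound on the hazards is needed.*

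*(ii) If $\mathbb EN(ds)\le L\lambda\,ds$, its mean squared error is at most $L^2H_{\mathrm M}(\delta)^2+2LH_{\mathrm M}(\delta)/(n\delta)$.*

Thus, under monotone reporting, every contract ending strictly before $\eta$ has a root-$n$ estimator without any parametric assumption.

### 4.2. Independent delays

Under (I), a set $A\subset X$ is fully reported with probability $p(A)$. The identity $1\{X=\emptyset\}=\sum_{A\subset X}(-1)^{|A|}$ suggests
$$W=\sum_{A\subset Y}\frac{(-1)^{|A|}}{p(A)}\,1\{p(A)\ge\delta\}.\tag{2}$$
For $\delta=0$ this is $(-o)(Y)$, the analogue of the estimator of Dvir et al. (2012).

**Lemma 2.** *Under (I), in the recurrent event model with $b=0$, the mean squared error for $S(t)$ is at most $H_{\mathrm I}(\delta)^2+e^{2\lambda t}H_{\mathrm I}(\delta)/(n\delta)$.*

## 5. Minimax Properties

### 5.1. Bounded hazards

For $H=H_{\mathrm M}$ or $H_{\mathrm I}$, the function $\delta H(\delta)$ increases continuously from $0$ to $\infty$. Let $\delta$ be the solution of $n\delta H(\delta)=1$, and denote the resulting value of $H(\delta)$ by $r_{\mathrm M}$ or $r_{\mathrm I}$.

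**Theorem 1.** *Consider the recurrent event model. There are constants $0<c<C<\infty$, depending only on $\lambda t$, such that for all $F$ and $n$:*

*(i) $c\,r_{\mathrm M}^2\le R_n^{\mathrm M}(t)\le C\,r_{\mathrm M}^2$ for every $b\ge0$;*

*(ii) $c\,r_{\mathrm I}^2\le R_n^{\mathrm I}(t)\le C\,r_{\mathrm I}^2$ for $b=0$.*

We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from $0$ and $\infty$ for large $n$.

**Theorem 2.** *Consider the recurrent event model with $b=0$ under Assumption 2, and put $a=\lambda/\rho$. The minimax risks at $t=\eta$ have the following orders, in the sense of $\asymp$.*

| | $R_n^{\mathrm M}(\eta)$ | $R_n^{\mathrm I}(\eta)$ |
|---|---|---|
| $k<1$ | $n^{-1}$ | $n^{-1}$ |
| $k=1$ | $n^{-1}\log n$ | $n^{-1}(\log n)^{-1/4}\exp\{(2a\log n)^{1/2}\}$ |
| $k>1$ | $n^{-2/(k+1)}$ | $n^{-2/(k+1)}(\log n)^{-3k/(2k+2)}\exp\{4k(k+1)^{-3/2}(a\log n)^{1/2}\}$ |

For $k\ge1$, the loss from out-of-order reporting exceeds every power of $\log n$. It arises because a product of many reporting probabilities can be tiny even when no single factor is.

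### 5.2. Hazards that grow with the number of events

For $b>0$, define the discounted average of the odds of non-reporting,
$$\kappa(t)=b\int_0^te^{-b(t-s)}\,o(s)\,ds\in[0,\infty].$$

**Theorem 3.** *Consider the recurrent event model with $b>0$ under (I).*

*(i) If $\kappa(t)<1$, then $R_n^{\mathrm I}(t)\asymp n^{-1}$, and $R_n^{\mathrm I}(t)\le n^{-1}\{1-\kappa(t)\}^{-\lambda/b}$.*

*(ii) If $\kappa(t)=1$, then $nR_n^{\mathrm I}(t)\to\infty$.*

*(iii) If $\kappa(t)>1$, there is a $\gamma<1$ such that $R_n^{\mathrm I}(t)\ge n^{-\gamma}$ for all large $n$.*

Since $o$ is nondecreasing, $\kappa\le(1-e^{-bt})o$ and $\kappa'=b(o-\kappa)$. So $\kappa$ is strictly increasing wherever it is positive and finite, and the date at which it reaches one is the horizon of root-$n$ estimation. Three features of this horizon are worth noting.

* It does not depend on $\lambda$, so rarity of the first event does not move it.
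* If $\int_0^\eta du/F(u)=\infty$, as for $k\ge1$, it lies strictly before $\eta$ for every $b>0$. Under (M), Lemma 1(i) gives the root-$n$ rate at every $t<\eta$.
* It lies at most one median delay before $\eta$, because $p(t)\ge1/2$ implies $\kappa(t)<1$. As $b\to\infty$ we have $\kappa(t)\to o(t-)$, and the threshold $p=1/2$ of Polyanskiy, Suresh and Wu (2017) reappears.

For example, take exponential delays with mean one year, $b=1$, and a long observation window. Then $\kappa(\eta-v)\approx-1-e^{v}\log(1-e^{-v})$. Root-$n$ estimation is impossible in the final $0.23$ years.

**Remark 1.** Theorem 3 also limits parametric theory. If $t<\eta$ and $\kappa(t)\ge1$, its proof gives regular one-parameter submodels of $\mathcal P(\lambda,b)$ whose Cramér–Rao bounds for $S(t)$ under (I) are arbitrarily large. Under (M), a single estimator has variance at most $2/\{np(t)\}$ in all of them.

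### 5.3. Multistate models

Let $\bar R_n$ be the supremum, over all contracts $\varphi$ on $(0,\eta]$, of the minimax risk for $\mathbb E\varphi$ in the multistate model. Let $d\ge1$ be the largest possible number of jumps from the initial state, with $d=\infty$ if a cycle can be reached.

**Theorem 4.** *Let Assumption 2 hold with $k=1$.*

*(i) Under (M), $\bar R_n\asymp n^{-1}\log n$ for every $d$ and every $b\ge0$.*

*(ii) Under (I) with $d<\infty$, $\bar R_n\asymp n^{-1}(\log n)^d$ for every $b\ge0$.*

*(iii) Under (I) with $d=\infty$ and $b=0$, $\log(n\bar R_n)\asymp(\log n)^{1/2}$.*

*(iv) Under (I) with $d=\infty$ and $b>0$, there is a $\gamma<1$ such that $\bar R_n\ge n^{-\gamma}$ for all large $n$.*

The four-state disability model of BFS has $d=3$. Allowing repeated disabilities gives $d=\infty$. The contracts in the lower bounds (ii)–(iv) oscillate and depend on $n$. The theorem therefore limits guarantees that are uniform over contracts, and a particular contract may be easier.

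### 5.4. Unspecified dependence

The model of BFS specifies the distribution of each delay but not their joint distribution. Without (M), this is not enough.

**Proposition 1.** *Suppose $F(0)=0$. There is a one-parameter family of semi-Markov models on the graph $1\to2\to3$, with bounded hazards that are smooth in $\theta$ and distinct for distinct $\theta$, together with joint laws for the delays, such that:*

*(i) each delay has distribution $F$ given the entire event history;*

*(ii) the law of the observed data does not depend on $\theta$.*

## 6. Closing Remarks

Monotone reporting permits nonparametric root-$n$ estimation at every date before the time of analysis. Replacing it by independence of the delays can cost a subpolynomial factor for bounded hazards, and a power of $n$ for hazards of linear growth. Dropping it altogether can destroy identification. An insurer who uses the most recent data therefore has good reason to check the order in which reports arrive.

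We have not determined the exact exponents in Theorem 3(iii) and Theorem 4(iv), nor the constant in Theorem 4(iii). Matching upper bounds with an estimated delay distribution are also not treated here.

---

# Supplementary Material

## A. Preliminaries and Proofs of Lemmas 1 and 2

### A.1. Notation and standard facts

On the finite subsets of $(0,t]$, define the measure $dA$ by
$$\int g(A)\,dA=\sum_{j\ge0}\frac1{j!}\int_{(0,t]^j}g(\{s_1,\dots,s_j\})\,ds_1\cdots ds_j .$$
Put $\nu(dA)=\lambda^{|A|}dA$ and $\Lambda=\lambda t$. Then $e^{-\Lambda}\nu$ is the law of $\Pi$, and $H_{\mathrm I}(\delta)=\int\min\{1,\delta/p(A)\}\,\nu(dA)$. The binomial theorem and the exponential series give
$$\int\sum_{B\subset A}g(B,A\setminus B)\,\nu(dA)=\iint g(B,C)\,\nu(dB)\,\nu(dC),\qquad\int h(A)\,\nu(dA)=e^{\lambda\int h},\tag{3}$$
where $h(A)$ is a product as in Section 3. If $X$ has $\nu$-density $f$, then under (I) the set $Y$ has $\nu$-density
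$$Kf(A)=p(A)\int f(A\cup B)\,q(B)\,\nu(dB).$$
The operator $K$ preserves total mass. Setting $\lambda=1$ gives the corresponding statements for $dA$. Given the reported events, the observed delays have a known law under (I), so they may be ignored in the lower bounds.

We use three standard facts.

**(F1)** A counting process with hazard at most $\lambda$ can be realized as a subset of $\Pi$ (Ogata, 1981). Hence $\mathbb E\sum_{A\subset X}g(A)\le\int g\,d\nu$ for $g\ge0$.

**(F2)** Under a change of measure with positive density process $Z_s$, each hazard is multiplied by the ratio of the value of $Z$ after the corresponding jump to its value before (Jacod, 1975). If the density satisfies $|Z-1|\le c<1$, the factor is at most $(1+c)/(1-c)$.

**(F3)** Suppose two admissible laws have estimands differing by $\Delta$, and their observed laws satisfy $\chi^2(Q_1\|Q_0)\le1/(2n)$. Then the minimax risk is at least $\Delta^2/16$. This is Le Cam's two-point bound combined with Pinsker's inequality (Tsybakov, 2009, Chapter 2).

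### A.2. Proof of Lemma 1

Let $N_\delta$ be the number of events in $(0,t]$ with $p(T_m)\ge\delta$, and let $M$ be the number of these that are reported. Both sets of events are initial segments. Put $a_0=0$ and $a_m=1/p(T_m)$, which is nondecreasing in $m$. Summation by parts gives
$$W-\varphi_0=\varphi_Ma_M-\sum_{m<M}\varphi_m(a_{m+1}-a_m),$$
so $|W-\varphi_0|\le a_M\le1/\delta$. The partial sums in (1) are likewise bounded by $1/\delta$.

Given the first $m$ events, event $m$ is reported with probability $1/a_m$. By dominated convergence, $\mathbb EW=\mathbb E\varphi_{N_\delta}$. Moreover,
$$\mathbb Ea_M^2=\mathbb E\sum_{m\le N_\delta}\frac{a_m^2-a_{m-1}^2}{a_m}\le2\,\mathbb Ea_{N_\delta}.$$
In (i) we have $N_\delta=N(t)$ and $a_{N_\delta}\le1/p(t)$, which proves the claim. In (ii), the bias is at most $L\lambda\int1\{p<\delta\}\le LH_{\mathrm M}(\delta)$, and
$$\mathbb Ea_{N_\delta}\le L\lambda\int1\{p\ge\delta\}/p\le LH_{\mathrm M}(\delta)/\delta.\qquad\square$$

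### A.3. Proof of Lemma 2

We have $\mathbb E(W\mid X)=\sum_{A\subset X}(-1)^{|A|}1\{p(A)\ge\delta\}$. By (F1), the bias is at most $\nu\{A:p(A)<\delta\}\le H_{\mathrm I}(\delta)$.

Two sets $A,A'\subset X$ with intersection $B$ and union $C$ are both reported with probability $p(C)$. Their contribution to $\mathbb E(W^2\mid X)$ is at most $1\{p(B)\ge\delta\}/p(B)$ in absolute value. There are $2^{|C\setminus B|}$ such pairs for given $B$ and $C$. By (F1) and (3),
$$\mathbb EW^2\le\int\sum_{B\subset C}2^{|C\setminus B|}\,\frac{1\{p(B)\ge\delta\}}{p(B)}\,\nu(dC)\le e^{2\Lambda}H_{\mathrm I}(\delta)/\delta.\qquad\square$$

## B. Proof of Theorem 1

The upper bound in (ii) is Lemma 2. For the upper bound in (i), discard all events after the first and apply Lemma 1(ii) with $L=1$. In the lower bounds, no events occur after $t$.

### B.1. Lower bound with a single event

Let $n\delta H_{\mathrm M}(\delta)=1$, and put $\omega(s)=\min\{1,\delta/p(s)\}$ and $f_0=\lambda/\{2(1+\Lambda)\}$. Consider two laws with at most one event, whose time has density $f_0$ or $f_0(1+\omega/2)$ on $(0,t]$. Both densities are at most $\lambda/(1+\Lambda)$, so both hazards are at most $\lambda$. Both laws satisfy (M) and (I).

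Using $f_0\int p\le1/2$, the Cauchy–Schwarz inequality and $p\omega\le\delta$,
$$\chi^2=\frac{f_0}4\int p\omega^2+\frac{(f_0\int p\omega)^2}{4(1-f_0\int p)}\le\frac{f_0}2\int p\omega^2\le\frac{\delta H_{\mathrm M}(\delta)}4=\frac1{4n}.$$
The values of $S(t)$ differ by $r_{\mathrm M}/\{4(1+\Lambda)\}$, so (F3) proves (i).

Since $H_{\mathrm M}(\delta)\ge\Lambda\min(1,\delta)$, we have $r_{\mathrm M}^2\ge\min(\Lambda^2,\Lambda)/n$. The same pair of laws therefore gives
$$R_n^{\mathrm I}(t)\ge c/n\quad\text{for all }b\ge0,\tag{4}$$
with $c>0$ depending only on $\Lambda$.

### B.2. Lower bound under independent delays

Let $n\delta H_{\mathrm I}(\delta)=1$. Then $\delta<1$, because $H_{\mathrm I}(1)=e^\Lambda>1$.

*Step 1: a weight function.* Let $D=\{s:p(s)\le1/2\}$. Call a nonempty set $A\subset D$ *eligible* if $p(A\setminus\{s\})\ge\delta$ for all $s\in A$. Put $\omega(A)=\min\{1,\delta/p(A)\}$ for eligible $A$, and $\omega(A)=0$ otherwise.

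Along any strictly increasing chain of sets $A_0\subset A_1\subset\cdots$,
$$\sum_m\omega(A_m)\le3.\tag{5}$$
Indeed, at most one eligible member has $p(A_m)<\delta$. On the other eligible members, $\omega$ is at most one and at least doubles from each to the next.

Next, every finite set $A$ satisfies
$$\min\{1,\delta/p(A)\}\le2^{|A\setminus D|}\Big\{\delta+\sum_{B\subset A}\omega(B)\Big\}.$$
To see this, note that removing the points outside $D$ costs at most the factor $2^{|A\setminus D|}$. The set $A\cap D$ is empty, or is eligible, or contains an inclusion-minimal set $B$ with $p(B)<\delta$. In the last case $\omega(B)=1$. Integrating with (3) gives
$$r_{\mathrm I}\le e^{2\Lambda}\Big(\delta+\int\omega\,d\nu\Big).\tag{6}$$

*Step 2: a perturbation that is nearly invisible after thinning.* Define the bounded function
$$g(A)=(-1)^{|A|}\int\omega(A\cup B)\,\nu(dB).$$
Then $g(\emptyset)=\int\omega\,d\nu$, and (3) gives $\int g\,d\nu=\omega(\emptyset)=0$. Using (3) again, together with $\sum_{B\subset C}(-q)(B)=p(C)$,
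$$Kg(A)=(-1)^{|A|}\int p(A\cup C)\,\omega(A\cup C)\,\nu(dC).$$
Hence
$$|Kg(A)|\le e^\Lambda\min\{p(A),\delta\}.\tag{7}$$

*Step 3: two laws with hazard at most $\lambda$.* Work under the Poisson law $e^{-\Lambda}\nu$. Let $X_s=X\cap(0,s]$, and for $A\subset(0,s]$ let $g_s(A)=\mathbb E\,g\{A\cup(X\setminus X_s)\}$. Since $\mathbb Eg(X)=0$, the Poisson martingale representation (Last and Penrose, 2011) reads
$$g(X)=\int_0^th_s\,\{N(ds)-\lambda\,ds\},\qquad h_s=g_s(X_{s-}\cup\{s\})-g_s(X_{s-}).$$
By (3),
$$|g_s(A)|\le\int|g(A\cup C)|\,\nu(dC)=\int2^{|B|}\omega(A\cup B)\,\nu(dB).$$
Let $A_m$ consist of the first $m$ events, and apply (5) to the chain $A_m\cup B$ for $\nu$-almost every $B$. This gives the pathwise bound $\sum_m|h_{T_m}|\le6e^{2\Lambda}$.

Put $c_0=e^{-2\Lambda}/12$, let $h^\pm$ be the positive and negative parts of $h$, and define
$$Z^0_s=1-c_0\int_0^sh_v^+\{N(dv)-\lambda\,dv\},\qquad Z^1_s=1-c_0\int_0^sh_v^-\{N(dv)-\lambda\,dv\}.$$
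Both processes are martingales with mean one. They increase between events, and their jumps are downward with total size at most $1/2$. So $Z^0_t$ and $Z^1_t$ are probability densities, bounded below by $1/2$. By (F2), the laws that they define have hazard at most $\lambda$. By construction, $Z^1_t-Z^0_t=c_0\,g(X)$.

*Step 4: conclusion.* The observed law $Q_0$ has $\nu$-density at least $e^{-\Lambda}p(A)/2$, while $Q_1-Q_0$ has $\nu$-density $c_0e^{-\Lambda}Kg$. By (7),
$$\chi^2(Q_1\|Q_0)\le2c_0^2e^\Lambda\int\frac{\min\{p(A),\delta\}^2}{p(A)}\,\nu(dA)\le2c_0^2e^\Lambda\,\delta H_{\mathrm I}(\delta)\le\frac1{2n}.$$
The values of $S(t)$ differ by $c_0e^{-\Lambda}\int\omega\,d\nu$.

If $\int\omega\,d\nu\ge\delta$, then (6) and (F3) give the lower bound. Otherwise (6) gives $r_{\mathrm I}^2\le2e^{2\Lambda}\delta r_{\mathrm I}=2e^{2\Lambda}/n$, and (4) applies. $\square$

## C. Proof of Theorem 2

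Since $F(u)\asymp u^k$ near zero, $H_{\mathrm M}(\delta)$ has order $\delta$, $\delta\log(1/\delta)$ or $\delta^{1/k}$ as $\delta\downarrow0$, for $k<1$, $k=1$ or $k>1$ respectively. This gives the first column. For $k<1$ and $\delta\le1$, (3) gives $\delta\le H_{\mathrm I}(\delta)\le\delta\exp(\lambda\int_0^\eta du/F)$, so $r_{\mathrm I}^2\asymp n^{-1}$. From now on, let $k\ge1$.

Let $\mu$ be the image of $\lambda\,du$ on $(0,\eta)$ under the map $x=-k^{-1}\log F(u)$. Assumption 2 gives $e^{-x}=\rho u\{1+O(u^\epsilon)\}$ and $|du/dx|=u\{1+O(u^\epsilon)\}$. For large $x$, therefore, $\mu$ has density $ae^{-x}\{1+O(e^{-\epsilon x})\}$. It follows that
$$\vartheta(w)=\int_{[0,\infty)}e^{(1-w)x}\{\mu(dx)-ae^{-x}dx\}$$
is bounded and continuous on $\operatorname{Re}w\ge0$. For $z=(1-w)/k$ and $\operatorname{Re}w>0$, (3) yields
$$\int p(A)^{-z}\,\nu(dA)=\exp\{a/w+\vartheta(w)\}.$$

We use the Mellin formula
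$$\min(1,x)=\frac1{2\pi i}\int\frac{x^z\,dz}{z(1-z)},$$
valid along any vertical line with $0<\operatorname{Re}z<1$. Write $\delta=e^{-k\ell}$ with $\ell>a$, and put $\sigma=(a/\ell)^{1/2}$ and $w=\sigma+iy$. Then $\ell w+a/w=2(a\ell)^{1/2}-\ell y^2/w$, and Fubini's theorem gives
$$H_{\mathrm I}(\delta)=\frac k{2\pi}\,e^{-\ell+2(a\ell)^{1/2}}\int_{\mathbb R}\frac{\exp\{-\ell y^2/w+\vartheta(w)\}}{(1-w)(k-1+w)}\,dy .$$

Let $\ell\to\infty$. For $|y|>\sigma$ we have $\operatorname{Re}(\ell y^2/w)\ge\ell\sigma/2$, so this region contributes $O(\sigma^{-1}e^{-\ell\sigma/2})$ to the integral. For $|y|\le\sigma$, substitute $y=v(\sigma/\ell)^{1/2}$. Then $\exp(-\ell y^2/w)$ has modulus at most $e^{-v^2/2}$ and tends to $e^{-v^2}$. The ratio $(k-1+\sigma)/(k-1+w)$ has modulus at most one and tends to one. By dominated convergence, the integral is asymptotic to
$$\sqrt\pi\,e^{\vartheta(0)}\,\frac{(\sigma/\ell)^{1/2}}{k-1+\sigma}.$$
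Consequently $H_{\mathrm I}(\delta)\asymp e^{-\ell}E(\ell)$, where
$$E(\ell)=\ell^{-1/4}e^{2(a\ell)^{1/2}}\ \ (k=1),\qquad E(\ell)=\ell^{-3/4}e^{2(a\ell)^{1/2}}\ \ (k>1).$$

The equation $n\delta H_{\mathrm I}(\delta)=1$ now gives $e^{(k+1)\ell}\asymp nE(\ell)$. With $\ell_0=(\log n)/(k+1)$, it follows that $\ell=\ell_0+O(\ell_0^{1/2})$ and hence that $E(\ell)\asymp E(\ell_0)$. Thus
$$r_{\mathrm I}^2\asymp n^{-2/(k+1)}E(\ell_0)^{2k/(k+1)},$$
which is the second column. $\square$

## D. Proof of Theorem 3

Put $\alpha=\lambda/b$ and $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$.

### D.1. Before the horizon

Let $\kappa(t)<1$ and take $W=(-o)(Y)$. Since $q-po=0$ and $q+po^2=o$,
$$\mathbb E(W\mid X)=1\{X=\emptyset\},\qquad\mathbb E(W^2\mid X)=o(X).$$
It remains to bound $\mathbb E\,o(X)$.

The function $o$ is integrable on $(0,t)$. The equation $y'=b(o-y)^+$ with $y(t)=1$ therefore has a unique absolutely continuous solution, which is nondecreasing. If $o(s)\le y(s)$ at some $s$, then $y$ is constant on $[0,s]$, by uniqueness and the monotonicity of $o$. Let $s_0$ be the supremum of such $s$, or zero if there is none. On $(s_0,t)$ the equation is linear, so
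$$y(0)=y(s_0)=e^{b(t-s_0)}\Big\{1-b\int_{s_0}^te^{-b(t-s)}o(s)\,ds\Big\}\ge1-\kappa(t)>0.$$

Consider $Z_s=o(X_s)\,y(s)^{-N(s)-\alpha}$. If $\mu_s\le b\{N(s-)+\alpha\}$ is the hazard, the drift of $Z$ is
$$\frac{Z_{s-}}{y(s)}\Big[\mu_s\{o(s)-y(s)\}-\{N(s-)+\alpha\}\,y'(s)\Big]\le0.$$
So $Z$ is a nonnegative local supermartingale, and
$$\mathbb E\,o(X)=\mathbb EZ_t\le Z_0\le\{1-\kappa(t)\}^{-\alpha}.$$
Together with (4), this proves (i).

### D.2. At and after the horizon

Fix $\theta\in(0,1)$ and $\tau<t$, and allow events only in $(0,\tau]$, where $o$ is bounded. Densities in this subsection are taken with respect to $dA$ on $(0,\tau]$.

Let $P_0$ have hazard $\theta\{\lambda+bN(s-)\}$. With $\beta(s)=\theta be^{-\theta b(\tau-s)}$, its density is $f(A)=e^{-\theta\lambda\tau}(\alpha)_{|A|}\beta(A)$. Put
$$x=\int_0^\tau\beta q\le1-e^{-bt},\qquad\tilde\kappa=\int_0^\tau\beta o,\qquad C_0=e^{-\theta\lambda\tau}(1-x)^{-\alpha}\ge e^{-\lambda t}.$$
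The negative binomial series gives
$$Kf(A)=C_0\,(\alpha)_{|A|}\,(1-x)^{-|A|}\,(\beta p)(A).$$

For an integer $L\ge1$, we first prescribe the observed perturbation $G$ and then invert the thinning:
$$G(A)=(-o)(A)\,Kf(A)\,1\{|A|\le L\},\qquad g(A)=\frac1{p(A)}\int G(A\cup B)\,(-o)(B)\,dB.$$
By (3), $Kg=G$. Since $q^2/p=o-q$,
$$v:=g(\emptyset)=\int\frac{G^2}{Kf}\,dA=C_0\sum_{j=0}^L\frac{(\alpha)_j}{j!}\,\zeta^j,\qquad\zeta=\frac{\tilde\kappa-x}{1-x}.\tag{8}$$

For $|A|=i$, the definition of $g$ gives
$$\frac{|g(A)|}{f(A)}\le(1-x)^{-\alpha}\sum_{j=i}^L\frac{(\alpha)_j}{(\alpha)_i\,(j-i)!}\,\frac{o(\tau)^i\,\tilde\kappa^{\,j-i}}{(1-x)^j}.$$
The first fraction in the sum is at most $2^{\lceil\alpha\rceil+j}$. Hence $|g|\le D^Lf$ for a constant $D>1$ that does not depend on $L$.

Let $m=\int g\,dA=\int G\,dA$. Then $|m|\le D^L$, and $m^2\le v$ by the Cauchy–Schwarz inequality. Suppose $v\ge4$. The function $\tilde g=g-mf$ has total mass zero and satisfies
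$$|\tilde g|\le2D^Lf,\qquad\int\frac{(K\tilde g)^2}{Kf}\,dA=v-m^2\le v,\qquad\tilde g(\emptyset)\ge v-\sqrt v\ge v/2.\tag{9}$$

Let $P_1$ have density $f+(2nv)^{-1/2}\tilde g$. By (F2), it belongs to $\mathcal P(\lambda,b)$ as soon as $D^L\le n^{1/2}(1-\theta)/(1+\theta)$. In that case (F3) and (9) give
$$R_n^{\mathrm I}(t)\ge\frac v{128\,n}.$$

As $\theta\uparrow1$ and $\tau\uparrow t$, we have $\tilde\kappa\to\kappa(t)$. This follows from dominated convergence if $\kappa(t)<\infty$, and from Fatou's lemma otherwise.

If $\kappa(t)>1$, fix $\theta$ and $\tau$ with $\zeta>1$, and take $L=\lfloor\log n/(4\log D)\rfloor$. Since $(\alpha)_j/j!\ge\alpha/j$ for $j\ge1$, (8) shows that $v$ exceeds a positive power of $n$ for large $n$. This proves (iii).

If $\kappa(t)=1$, then $\zeta\to1$, while $\sum_j(\alpha)_j/j!=\infty$. So $v$ can be made arbitrarily large with $\theta$, $\tau$ and $L$ independent of $n$. This proves (ii).

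In both cases, (9) shows that the family $f+\varepsilon\tilde g$ has a Cramér–Rao bound of at least $v/4$ at $\varepsilon=0$. This is the claim in Remark 1. $\square$

## E. Proof of Theorem 4

### E.1. Monotone reporting

By Grönwall's inequality, $\mathbb EN(ds)\le J\lambda e^{Jb\eta}\,ds$. Lemma 1(ii) then bounds the risk of every contract by a constant times $r_{\mathrm M}^2\asymp n^{-1}\log n$. The two laws of Section B.1, placed on one transition out of the initial state, give the matching lower bound. This proves (i).

### E.2. Upper bounds under independent delays

In (ii) and (iii), the total hazard is bounded by a constant $\bar\lambda$. Regard $X$ and $Y$ as sets of labelled jumps, and extend $\varphi$ by zero to sets that are not admissible histories. Put
$$c(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\varphi(B).$$
Then $\varphi(X)=\sum_{A\subset X}c(A)$ and $|c(A)|\le2^{|A|}$.

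Replace $(-1)^{|A|}$ by $c(A)$ in (2), and repeat Section A.3. The terms of the bias acquire a factor $2^{|A|}$. In the second moment, the factor $2^{|C\setminus B|}$ becomes $4^{|B|}4^{|C\setminus B|}$. The risk is therefore at most
$$\bar H(\delta)^2+e^{4\bar\lambda\eta}\,\bar H(\delta)/(n\delta),$$
where $\bar H$ is $H_{\mathrm I}$ with $\lambda$ replaced by $4\bar\lambda$ and the integral restricted to $|A|\le d$.

For $d=\infty$, Section C gives the upper bound in (iii). For $d<\infty$, use $\min(1,x)\le x^z$ with $z=1-1/\log(1/\delta)$. Since $\int_0^\eta F^{-z}=O\{\log(1/\delta)\}$, we get $\bar H(\delta)=O[\delta\{\log(1/\delta)\}^d]$. The choice $\delta=\{n(\log n)^d\}^{-1/2}$ gives the upper bound in (ii).

### E.3. Lower bounds under independent delays

Choose $u_1<\eta$ and $c_1,c_2>0$ such that $c_1u\le F(u)\le c_2u$ on $(0,u_1]$. For an integer $1\le j\le d$ and a real number $m>0$, define the consecutive time windows
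$$I_r=\{s:\ u_1e^{-rm}<\eta-s\le u_1e^{-(r-1)m}\},\qquad r=1,\dots,j.$$
By Lyapunov's convexity theorem, two finite nonatomic measures can be bisected by a common set. So there is a function $\psi$ with values $\pm1$ such that
$$\int_{I_r}\psi=\int_{I_r}\psi/p=0\quad\text{for every }r.\tag{10}$$

Fix an admissible path of $j$ transitions from the initial state. Let $\Gamma$ be the set of histories that consist of exactly these transitions, with the $r$th occurring in $I_r$. Let $P_0$ give every admissible transition the hazard $\{\lambda+bN(s-)\}/2$. On $\Gamma$, its density with respect to the jump times is at least
$$f_j=e^{-J\eta(\lambda+bj)}\prod_{i=0}^{j-1}\frac{\lambda+bi}2 .$$
Define $P_1$ by adding $\varepsilon\,(\psi/p)(X)\,1_\Gamma$ to this density, where
$$\varepsilon=\Big(\frac{f_j}{2nB}\Big)^{1/2},\qquad B=\prod_{r=1}^j\int_{I_r}\frac1p\ \ge\ \Big(\frac m{c_2}\Big)^j .$$
The perturbation has total mass zero by (10). Suppose that
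$$f_jB\ge1\qquad\text{and}\qquad\{e^{jm}/(c_1u_1)\}^j\le n^{1/2}/3.\tag{11}$$
Then $|dP_1/dP_0-1|\le1/3$, so $P_1\in\mathcal P(\lambda,b)$ by (F2).

If jump $r$ is unreported, integrating over its time produces the factor $\int_{I_r}\psi q/p$, which vanishes by (10). The observed laws therefore differ only on $\Gamma$, where the difference has density $\varepsilon\psi(Y)$ and $Q_0$ has density at least $f_j\,p(Y)$. Thus $\chi^2\le\varepsilon^2B/f_j=1/(2n)$.

The reserves of the contract $\varphi=\{1+\psi(X)1_\Gamma\}/2$ differ by $\varepsilon B/2$. By (F3),
$$\bar R_n\ge\frac{f_jB}{128\,n}\ge\frac{f_j\,(m/c_2)^j}{128\,n}.$$
Each of the following choices satisfies (11) for large $n$.

* For (ii), take $j=d$ and $m=\log n/(4d^2)$. Then $f_jB$ is at least a constant times $(\log n)^d$.
* For (iii), take $m=2ec_2/\lambda$ and $j=\lfloor\{\log n/(4m)\}^{1/2}\rfloor$. Then $f_jB\ge e^{j-J\eta\lambda}$.
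* For (iv), note that $\prod_{i<j}(\lambda+bi)\ge\min(\lambda,b)^j\,j!$, so $f_j\ge(c_3j)^j$ for some $c_3>0$. Take $m=ec_2/(c_3j)$ and $j=\lfloor c_4\log n\rfloor$, with $c_4>0$ small enough. Then $f_jB\ge e^j$, and $jm$ is constant.

This proves the lower bounds in (ii)–(iv). $\square$

## F. Proof of Proposition 1

Choose compact intervals $I_1$ and $I_2$ in $(0,\eta)$, with $I_1$ entirely before $I_2$, on which $p\le1/2$. Let $\psi_i$ be smooth and nonzero, with support in $I_i$ and integral zero.

Start from the model in which both hazards equal one, and let $f_0(s_1,s_2)$ be the density of the two jump times. For small $|\theta|$, replace it by
$$f_\theta(s_1,s_2)=f_0(s_1,s_2)+\theta\,\psi_1(s_1)\psi_2(s_2),$$
and leave the law of histories with fewer jumps unchanged. Both marginals of $f_\theta$ are free of $\theta$. The first hazard is unchanged. The second is a bounded function of time and duration that is smooth in $\theta$ and determines $\theta$.

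For jump times in $I_1\times I_2$, let the two reporting indicators have means $p(s_1)$ and $p(s_2)$, and let both equal one with probability $p(s_1)p(s_2)f_0/f_\theta$. This is a valid law for small $|\theta|$, because its four cell probabilities are bounded away from zero at $\theta=0$. For all other histories, let the indicators be independent, with means $p(s_i)$. Given the indicators, draw each delay independently from $F$, conditioned to be at most $\eta-s_i$ or to exceed it, as appropriate. This gives (i).

The observed density for two reports is $p(s_1)p(s_2)f_0$. Two-jump histories contribute
$$p(s_1)\int\{f_\theta-p(s_2)f_0\}\,ds_2$$
to the observed density for a report of the first jump alone, and symmetrically for the second jump alone. None of these expressions depends on $\theta$. Neither do the contributions of shorter histories or the conditional laws of the observed delays. The probability of no report is the remaining mass, and (ii) follows. $\square$
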